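# A short convergence proof for probability-one homotopies in constrained clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Easterling, Watson, and Ramakrishnan constructed two homotopy maps that lead from an unconstrained clustering to a clustering governed by must-link and cannot-link constraints. Their convergence theorems say that, for almost every admissible start, a regular zero curve accumulates at a Karush–Kuhn–Tucker (KKT) point, provided the multiplier of the separation constraint stays bounded along the curve. A short proof of both theorems is given here from Sard's theorem and the classification of one-dimensional manifolds. The three-case limiting argument of the original proof is replaced by one application of the triangle inequality. It is enough to assume that the separation multiplier does not tend to infinity in magnitude. For the second map, the exact KKT conclusion requires the switching function that those authors prescribe for their theory. The one used in their computations adds to the objective a proximal term with coefficient below $10^{-52}$.

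*Keywords:* Constrained clustering; Probability-one homotopy; A priori bound

## 1. Introduction

A constrained clustering must fit the data while keeping certain pairs of points together and others apart. Homotopy methods expose the tradeoff between these aims by following a curve of solutions from one problem to the other. Such a method is useful only if the curve is regular and reaches the target problem.

The general theory goes back to Kellogg, Li, and Yorke [1] and Chow, Mallet-Paret, and Yorke [2]. Sard's theorem makes the curve regular for almost every start, and a regular curve that stays bounded must reach the target. Watson [3,4] applied this theory to complementarity problems and nonlinear programs, using a function of Mangasarian [5]. In such applications the problem-specific work is to bound the curve. A common approach takes a divergent sequence on the curve and refutes each possible limit; see, for example, [6,7].

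Easterling, Watson, and Ramakrishnan [8] brought the theory to constrained clustering. Their maps have two multipliers: $\mu$, for a ball that confines the cluster representatives, and $\nu$, for a constraint that separates them. Their main result [8, Theorem 5] and its companion [8, Theorem 4] assume that $\nu$ is bounded along the curve. To bound $\mu$, they pass to a subsequence and exclude three kinds of limit, the last by a convexity argument. They then apply a general convergence theorem, quoted without proof, that rests on the parametrized Sard theorem. The author knows of no other proof of these results.

The present proof has the following features.

1. The multiplier $\mu$ is bounded explicitly in terms of any bound on $\nu$, by taking norms in one equation. No limits or convexity are involved, and no separate argument is needed near the start of the homotopy. This estimate is the new step.
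2. No homotopy convergence theorem is quoted. The zero set is a level set of one map, so the ordinary Sard theorem suffices. This way of obtaining the curve is classical [1,2].
3. The estimate holds point by point, so $\nu$ need only be bounded along one sequence running out to the end of the curve. The hypothesis on $\nu$ is thereby weakened, though not removed.

Section 2 collects the definitions and the two textbook results that are used. Section 3 proves the main theorem and then its companion, and Section 4 concludes.

## 2. Mathematical background

Norms are Euclidean and gradients are column vectors. The data points are $y^1,\dots,y^n\in\mathbb R^d$. The $k\ge2$ cluster representatives $x^1,\dots,x^k\in\mathbb R^d$ are stacked into $X\in\mathbb R^{kd}$. Let $U\subset\mathbb R^{kd}$ be the open set on which the representatives are pairwise distinct.

### 2.1. Penalty function and constraints

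Put $D_{ij}(y)=\max\{0,\|x^i-y\|^2-\|x^j-y\|^2\}^4$. The penalty $F(X)$ of [8] is a weighted sum with one term for each constrained pair $(u,v)$ of data points. The must-link and cannot-link terms are, respectively,

$$\prod_{i}\sum_{j\ne i}\bigl(D_{ij}(u)+D_{ij}(v)\bigr)\qquad\text{and}\qquad\sum_{i}\prod_{j\ne i}D_{ji}(u)D_{ji}(v).$$

The only property of $F$ needed below is that it is $C^3$.

For positive constants $B,\kappa,\epsilon_g$, the bounding function and the Kreisselmeier–Steinhauser separation function are

$$\Psi(X)=B-\|X\|^2,\qquad Z(X)=\frac1\kappa\ln\sum_{i<j}\exp\bigl(\kappa(\epsilon_g-\|x^i-x^j\|^2)\bigr).$$

The target problem is

$$\min_X F(X)\quad\text{subject to}\quad \Psi(X)\ge0,\quad Z(X)\le0. \tag{1}$$

Its feasible set $S$ is compact. Also $S\subset U$, because $Z\le0$ forces $\|x^i-x^j\|^2\ge\epsilon_g$ for all $i<j$.

### 2.2. K-means approximation

With $d_{ij}=\|y^i-x^j\|^2$, the smoothed K-means objective is

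$$\hat K(X)=\sum_{i=1}^n\frac{k}{\sum_j d_{ij}^{-1}}=\sum_{i=1}^n\frac{k\prod_j d_{ij}}{\sum_j\prod_{l\ne j}d_{il}}.$$

On $U$, at most one of $d_{i1},\dots,d_{ik}$ vanishes for each $i$. The last expression therefore defines a smooth function on $U$.

### 2.3. The complementarity function

Mangasarian's function [5] is the $C^2$ function $\hat\Phi(s,t)=s^3+t^3-|s-t|^3$.

**Lemma 1.**

(i) *$\hat\Phi(s,t)$ has the same sign (positive, zero, or negative) as $\min\{s,t\}$.*

(ii) *If $s,t\ge0$, then $\hat\Phi(s,t)\ge s^2t$.*

(iii) *If $t,h>0$, then $\hat\Phi(s,t)=h$ has exactly one solution $s$, and $\partial_s\hat\Phi>0$ there.*

**Proof.** With $m=\min\{s,t\}$ and $e=|s-t|$,

$$\hat\Phi(s,t)=m^3+\bigl((m+e)^3-e^3\bigr).$$

Both summands have the sign of $m$, which gives (i). If $m\ge0$, then $e^3\le e(m+e)^2$, so $\hat\Phi\ge m(m+e)^2\ge s^2t$, which is (ii). For (iii), any solution is positive by (i). On $s\ge0$ the function $\hat\Phi(\cdot,t)$ starts at $0$, is unbounded by (ii), and has derivative $3\bigl(s|s|-(s-t)|s-t|\bigr)>0$. ∎

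### 2.4. Homotopy theory

Apart from the implicit function theorem, only the following two results are quoted.

**Theorem 1** (Sard [9]). *Let $W\subset\mathbb R^{m+1}$ be open and let $A:W\to\mathbb R^m$ be $C^2$. For almost every $a\in\mathbb R^m$, the Jacobian matrix $DA$ has rank $m$ at every point of $A^{-1}(a)$.*

**Theorem 2** (see [10, Chapter 5]). *A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.*

## 3. Clustering application

### 3.1. The main homotopy map

Call $a=(k^0,h_0,h_1)\in\mathbb R^{kd+2}$ *admissible* if $\Psi(k^0)>0$, $Z(k^0)<0$, and $h_0,h_1>0$. The map of [8, Section 3.3] is

$$\tilde\rho_a(\lambda,X,\mu,\nu)=\begin{pmatrix}(1-\tau)(X-k^0)+\tau\,(V+2\lambda\mu X)\\ \hat\Phi(\mu,\Psi(X))-(1-\lambda)h_0\\ \hat\Phi(\nu,-Z(X))-(1-\lambda)h_1\end{pmatrix}, \tag{2}$$

where $\tau=\tau(\lambda)$ is a switching function and

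$$V=V(\lambda,X,\nu)=(1-\lambda)\nabla\hat K(X)+\lambda\nabla F(X)+\lambda\nu\nabla Z(X).$$

(The statement of [8, Theorem 5] prints the nonsmooth K-means objective $K$ in place of the $\hat K$ with which the map is defined and analyzed there.)

Two switching functions occur in [8], and both are treated here.

- The function prescribed for the rigorous theory [8, Section 2.4] is $\tau=\tanh\bigl(60\lambda/(1-\lambda)\bigr)$. It is extended by $\tau=1$ for $\lambda\ge1$.
- The function used in the displayed formulas and the computations is $\tau=\tanh(60\lambda)$.

Each is smooth on $\mathbb R$ and satisfies

$$\tau(\lambda)<1\quad(\lambda<1),\qquad 0\le\tau(\lambda)\le61\lambda\quad(0\le\lambda\le1). \tag{3}$$

For the last inequality, use $\tanh x\le x$ when $\lambda\le1/61$ and $\tau\le1$ otherwise.

Thus $\tilde\rho_a$ is $C^2$ on $\Omega=\mathbb R\times U\times\mathbb R^2$. No zeros with $\lambda\le1$ are lost by restricting $X$ to $U$, since by Lemma 1(i) the last two equations then force $X\in S$.

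Put $\eta=(1-\tau(1))/\tau(1)$. By Lemma 1(i), the equation $\tilde\rho_a(1,X,\mu,\nu)=0$ reads

$$\eta(X-k^0)+\nabla F-\mu\nabla\Psi+\nu\nabla Z=0,\qquad \min\{\mu,\Psi\}=\min\{\nu,-Z\}=0. \tag{4}$$

For the first switching function, $\eta=0$, and (4) is exactly the KKT system of (1). For the second, $\eta=2/(e^{120}-1)$, and (4) is the KKT system of (1) with $\frac\eta2\|X-k^0\|^2$ added to $F$. A solution of (4) then satisfies the unperturbed system only if $X=k^0$. The exact KKT conclusion of [8, Theorem 5] must therefore be read with the first function, as [8] indicates.

### 3.2. Convergence proof

Let $\Gamma$ be the set of zeros of $\tilde\rho_a$ with $0\le\lambda<1$.

**Lemma 2.** *Let $a$ be admissible and let $N>0$. The points of $\Gamma$ with $|\nu|\le N$ lie in a compact subset of $\Omega$.*

**Proof.** At such a point, Lemma 1(i) gives $X\in S$ and $\mu>0$, so only an upper bound on $\mu$ is needed. Let $M$ be the maximum of $\|V\|$ on $[0,1]\times S\times[-N,N]$, and put

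$$r=\|k^0\|,\qquad \delta=\tfrac12(\sqrt B-r)>0,\qquad L=1+M/\delta.$$

If $\|X\|\le r+\delta=\sqrt B-\delta$, then $\Psi(X)\ge\delta^2$. The second row of (2) and Lemma 1(ii) give $\mu\le\sqrt{h_0}/\delta$.

If $\|X\|>r+\delta$, write the first row of (2) as

$$(1-\tau+2\tau\lambda\mu)X=(1-\tau)k^0-\tau V.$$

Taking norms gives $(1-\tau+2\tau\lambda\mu)(r+\delta)\le(1-\tau)r+\tau M$. Hence $(1-\tau+2\tau\lambda\mu)\delta\le\tau M$, that is,

$$1+2\tau\lambda\mu\le L\tau. \tag{5}$$

Each term on the left is at most $L\tau$, so $\tau\ge1/L$ and $2\lambda\mu\le L$. By (3), $\lambda\ge1/(61L)$, and therefore $\mu\le61L^2/2$. ∎

The next theorem contains [8, Theorem 5].

**Theorem 3.** *For almost every admissible $a$, the following hold.*

(a) *The map $\tilde\rho_a$ has exactly one zero $p_0=(0,k^0,\mu_0,\nu_0)$ with $\lambda=0$. The component $\gamma$ of $\Gamma$ containing $p_0$ is an embedded $C^2$ curve that emanates from $p_0$ and is homeomorphic to $[0,\infty)$. It has a neighborhood containing no other point of $\Gamma$, and $D\tilde\rho_a$ has full rank $kd+2$ along it.*

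(b) *Suppose that $\nu$ is bounded along $\gamma$ or, more generally, that $|\nu|$ does not tend to infinity along $\gamma$. Then $\gamma$ accumulates at a point $\bar p=(1,\bar X,\bar\mu,\bar\nu)$ satisfying (4). In particular, for $\tau=\tanh\bigl(60\lambda/(1-\lambda)\bigr)$, the triple $(\bar X,\bar\mu,\bar\nu)$ is a KKT point of (1).*

(c) *If, in addition, $D\tilde\rho_a(\bar p)$ has rank $kd+2$, then $\gamma$ converges to $\bar p$ and has finite arc length.*

**Proof.** (a) For $\lambda<1$ the matrix $\Delta=\operatorname{diag}\bigl((1-\tau)I,\,1-\lambda,\,1-\lambda\bigr)$ is invertible, and (2) has the form

$$\tilde\rho_a=\Delta\,(A-a),$$

where $A$ is $C^2$ and does not depend on $a$. At a zero, $A=a$ and $D\tilde\rho_a=\Delta\,DA$. By Theorem 1, for almost every $a$ this matrix has full rank at every zero with $\lambda<1$. Fix an admissible $a$ with this property.

At $\lambda=0$ the first row of (2) is $X-k^0$, and Lemma 1(iii) then determines $\mu_0$ and $\nu_0$ uniquely. It also shows that the lower triangular matrix $D_{(X,\mu,\nu)}\tilde\rho_a(p_0)$ has positive diagonal, so near $p_0$ the zero set is a graph over $\lambda$. By the implicit function theorem, $\Gamma$ is an embedded one-dimensional $C^2$ manifold whose only boundary point is $p_0$. Its component $\gamma$ is open and closed in $\Gamma$, and Theorem 2 provides a homeomorphism $t\mapsto\gamma(t)$ from $[0,\infty)$ onto it.

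(b) Choose $t_j\to\infty$ such that $\nu$ is bounded at the points $\gamma(t_j)$. By Lemma 2, a subsequence of these points converges to a zero $\bar p\in\Omega$. If $\bar p$ had $\lambda<1$, it would lie in $\Gamma$ and hence in $\gamma$, so a subsequence of $(t_j)$ would converge in $[0,\infty)$. This is impossible. Thus $\lambda=1$ at $\bar p$, and (4) holds.

(c) By the implicit function theorem, the zeros of $\tilde\rho_a$ near $\bar p$ form a $C^2$ arc through $\bar p$, lying in $\lambda>0$. This arc contains a point of $\gamma$. Follow the arc from that point toward $\bar p$, and stop at the first point $q$ where $\lambda=1$.

The half-open arc $\alpha$ traced before $q$ has finite length. It is a connected subset of $\Gamma$ that meets $\gamma$, so $\alpha\subset\gamma$. Its closure is $\alpha\cup\{q\}$ and $q\notin\gamma$, so $\alpha$ is closed in $\gamma$ but not compact. Hence $\alpha=\gamma([T,\infty))$ for some $T$. The remainder $\gamma([0,T])$ is a compact $C^2$ arc, so $\gamma$ has finite length. Finally, $\gamma$ converges to $q$, so $q=\bar p$. ∎

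### 3.3. The map with an equality constraint

The other map of [8] separates the representatives by the $C^3$ function

$$G(X)=\sum_{i<j}\max\{0,\ell-\|x^i-x^j\|^2\}^4,\qquad \ell>0.$$

For $a=(k^0,h_0,\nu_0)$, it is defined on all of $\mathbb R^{kd+3}$ by

$$\bar\rho_a(\lambda,X,\mu,\nu)=\begin{pmatrix}(1-\lambda)(X-k^0)+\lambda(\nabla F+\nu\nabla G+2\mu X)\\ \hat\Phi(\mu,\Psi(X))-(1-\lambda)h_0\\ (1-\lambda)(\nu-\nu_0)+G(X)\end{pmatrix}.$$

By Lemma 1(i), its zeros at $\lambda=1$ are the KKT points of

$$\min_X F(X)\quad\text{subject to}\quad\Psi(X)\ge0,\quad G(X)=0. \tag{6}$$

The same proof gives [8, Theorem 4].

**Theorem 4.** *For $\lambda<1$, the map $(a,\lambda,X,\mu,\nu)\mapsto\bar\rho_a(\lambda,X,\mu,\nu)$ is transversal to zero. For almost every $a$ with $\Psi(k^0)>0$, $G(k^0)=0$, and $h_0,\nu_0>0$, statements (a)–(c) of Theorem 3 hold for $\bar\rho_a$, with the KKT system of (6) in place of (4).*

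**Proof.** Transversality follows from $D_a\bar\rho_a=-(1-\lambda)I$. In Lemma 2, take $\Omega=\mathbb R^{kd+3}$, $S=\{\Psi\ge0\}$, $\tau=\lambda$, and $V=\nabla F+\nu\nabla G$. The term $2\tau\lambda\mu$ becomes $2\tau\mu$, so (5) becomes $1+2\tau\mu\le L\tau$, which gives $\mu\le L/2$.

In the proof of Theorem 3, now $\Delta=(1-\lambda)I$. At $\lambda=0$ the third equation gives $\nu=\nu_0$ and contributes the diagonal entry $1$. The rest is unchanged. ∎

## 4. Conclusion

Both convergence theorems of [8] come down to inequality (5). For the main map, it shows at once that a zero near the bounding sphere has $\lambda$ bounded away from zero and $\lambda\mu$ bounded above. The estimate uses only the boundedness of $V$, so the proof applies unchanged to any $C^3$ penalty and any clustering objective that is $C^3$ on $U$.

For almost every admissible start, the curve therefore accumulates at a zero with $\lambda=1$ unless $|\nu|\to\infty$ along it. Whether that alternative occurs for actual clustering data is not decided here.
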